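\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\lb}{\underline{\mu}_\theta}
\newcommand{\enet}{\epsilon_{\mathrm{net}}}

\title{Diffusion-based Constrained Policy Search with Second-Order Parametrization Error and Optimal Dual Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
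\maketitle

\begin{abstract}
Constrained policy search (CPS) maximizes return within a KL budget around the behavior policy. He et al.\ solve it for diffusion policies by a primal-dual method, DiffCPS. Their main theorem bounds the dual value after $O(1/\varepsilon)$ iterations. It assumes that the policy does not affect the state distribution, treats the evidence lower bound (ELBO) as the likelihood, and has an error proportional to a density ratio times an $L^1$ approximation error. In this paper, we obtain a feasible and near-optimal mixture of two policies in any MDP with bounded rewards. The parametrization error is linear in the ELBO gap, with sharp constants and no density ratio. For $T$-step diffusion policies with $d$-dimensional actions, under regularity conditions, it is $\tilde O(\enet^2+d/T)$, where $\enet$ is the $L^2$ error of the denoiser. We also determine the number of dual iterations. It is $\Theta(\log(1/\varepsilon))$ in general, and $(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ under the assumption of He et al.\ on the state distribution. Both lower bounds hold for randomized dual methods.
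\end{abstract}

\section{Introduction}

Offline reinforcement learning (offline RL) learns a policy from logged data. Since the data say little about actions that were rarely taken, many methods keep the learned policy close to the behavior policy. Constrained policy search (CPS) does so with a KL constraint \citep{peng}. Logged behavior is often multimodal, which has made diffusion models a common policy class \citep{wang}.

\citet{he} combine the two ideas in DiffCPS. They impose the constraint through the denoising loss and update its multiplier by subgradient steps. Their convergence theorem adapts the analysis of \citet{paternain}, and it leaves four issues open. First, it assumes that all policies visit states with the same frequencies, which turns the MDP into a contextual bandit. Second, it controls a dual value and says nothing about the return or feasibility of the learned policy. Third, its parametrization error is first order, is multiplied by a density ratio $B$, and omits the difference between the ELBO and the likelihood. Fourth, it needs polynomially many dual iterations in $1/\varepsilon$, each of which trains a policy.

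We address all four by using the fact that the constraint is a logarithmic barrier. At a maximizer of the Lagrangian, the first-order effects of an approximation error on the return and on the constraint cancel. What remains is bounded by the ELBO gap, which is the quantity that a diffusion model is trained to minimize. When the state distribution is fixed, the barrier also makes the KL cost convex in the logarithm of the multiplier, so bisection can be beaten.

Our contributions are as follows.
1) In every MDP, an ELBO gap $\epsilon$ lowers the dual function at $\lambda$ by at most $(R/(1-\gamma)+\lambda)\epsilon$, where $R$ bounds the reward. Both coefficients are sharp. Under the $L^1$ hypothesis of \citet{he}, the factor $B$ improves to $\log B$, which is also sharp (Theorem~\ref{thm:gap}). Finite Gaussian reverse chains have error quadratic in the denoiser error (Theorem~\ref{thm:diff}).
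2) We turn these bounds into a guarantee for a policy that satisfies the original KL constraint exactly (Theorem~\ref{thm:main}).
3) We give matching upper and lower bounds on the number of dual iterations, including the leading constant in the setting of \citet{he} (Theorems~\ref{thm:main} and~\ref{thm:lower}).

\section{Preliminaries}

\textbf{Notation.} The behavior policy is $\pi_b$ and a candidate policy is $\mu$. Superscripts on actions index diffusion steps. We write $\varphi_t$ for the density of $\gN(0,tI)$ and $\log_+=\max\{\log,0\}$.

\subsection{Constrained Policy Search in Offline RL}

The MDP has standard Borel state and action spaces, transition kernel $P$, discount $\gamma\in[0,1)$ and reward $r\in[0,R]$. Let $\Pi$ be the set of stationary policies with jointly measurable densities relative to a $\sigma$-finite measure $da$ on the action space $\gA$. We assume $\pi_b\in\Pi$. Let $\rho^\mu$ be the normalized discounted state occupancy. We write $\E_\mu$ for expectation over $s\sim\rho^\mu$, $a\sim\mu(\cdot|s)$, and abbreviate $\rho_b=\rho^{\pi_b}$ and $\E_b=\E_{\pi_b}$.

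The normalized return is $J(\mu)=\E_\mu[r]$. The usual value functions $Q^\mu,V^\mu$ take values in $[0,G]$, where $G=R/(1-\gamma)$, and $A^\mu=Q^\mu-V^\mu$. The performance difference identity \citep{kakade} reads
\begin{equation}\label{eq:pdl}
J(\nu)-J(\mu)=\E_\nu[A^\mu].
\end{equation}
For a budget $\kappa>0$, the CPS problem of \citet{he} is
\begin{equation}\label{eq:cps}
P^\star=\sup\{J(\mu):\mu\in\Pi,\ C(\mu)\le\kappa\},\qquad
C(\mu)=\E_{s\sim\rho_b}\KL\big(\pi_b(\cdot|s)\,\|\,\mu(\cdot|s)\big).
\end{equation}
For a policy that depends on the history $h_t$, the same cost is $(1-\gamma)\sum_t\gamma^t\E\,\KL(\pi_b(\cdot|s_t)\|\mu(\cdot|h_t))$, with histories drawn from $\pi_b$. Define
\[
g(\lambda)=\sup_{\mu\in\Pi}\{J(\mu)-\lambda C(\mu)\},\qquad
D(k)=\inf_{\lambda>0}\{g(\lambda)+\lambda k\},\qquad D^\star=D(\kappa)\ge P^\star .
\]
Both $g$ and $D$ take values in $[0,R]$, and $D$ is concave on $[0,\infty)$.

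\subsection{Diffusion Model}

A diffusion policy \citep{ho,wang} has forward kernels $q(a^i|a^{i-1})=\gN(\sqrt{\alpha_i}\,a^{i-1},\beta_iI)$ for $i=1,\dots,T$, where $\alpha_i=1-\beta_i$ and $\bar\alpha_i=\prod_{j\le i}\alpha_j$. Its reverse chain $p_\theta$ draws $a^T\sim\gN(0,I)$ and then $a^{i-1}\sim\gN(m_\theta(a^i,s,i),\beta_iI)$. The policy $\mu_\theta$ is the law of $a^0$. Its ELBO is
\[
\log\lb(a^0|s)=\E_{q(a^{1:T}|a^0)}\log\frac{p_\theta(a^{0:T}|s)}{q(a^{1:T}|a^0)}\le\log\mu_\theta(a^0|s).
\]
More generally, a \emph{parametrization} $\Theta$ is a family of policies $\mu_\theta$ with measurable lower bounds $0\le\lb\le\mu_\theta$. We put
\[
C_\theta=\E_b\log\frac{\pi_b}{\lb}\ge C(\mu_\theta),\qquad
g_\Theta(\lambda)=\sup_\theta\{J(\mu_\theta)-\lambda C_\theta\},\qquad
d_\Theta(\lambda)=g_\Theta(\lambda)+\lambda\kappa .
\]
For a diffusion policy, $C_\theta$ is the ELBO-weighted denoising loss plus a constant independent of $\theta$.

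\section{Methodology}

We first recall the earlier theorem and examine its assumption on state occupancies (Section~\ref{sec:toy}). We then bound the parametrization error (Section~\ref{sec:gap}) and give the algorithm and main theorem (Section~\ref{sec:pd}). Proofs are in Appendix~\ref{app}.

\subsection{Can the occupancy assumption be dropped?}\label{sec:toy}

\begin{assumption}[\citealp{he}, Assumption 3.5]\label{as:fixed}
Every stationary policy has $\rho^\mu=\rho_b$.
\end{assumption}

Suppose that every policy is within $\epsilon$ of some $\mu_\theta$ in $L^1$, uniformly over states, and that each policy update is $\delta$-optimal. Under Assumption~\ref{as:fixed}, Theorem 3.11 of \citet{he} states that $K=O(1/(\eta\varepsilon))$ dual steps of size $\eta$ reach
\begin{equation}\label{eq:old}
-\frac{(R+\lambda^\star B)\epsilon}{1-\gamma}\le d_\Theta(\lambda_K)-P^\star\le\frac{\eta\kappa^2}{2}+\delta+\varepsilon .
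\end{equation}
Here $\lambda^\star$ is the optimal multiplier, and $B$ bounds the ratio of the behavior state-action occupancy to the learned one.

Without the assumption, \eqref{eq:old} fails even for $\epsilon=\delta=0$. Take $\gamma=2/3$, actions $\{0,1\}$, and a behavior policy that always plays $0$. The initial state $s_0$ pays nothing. From it, action $0$ leads to $s_1$ and action $1$ leads to $s_2$. Both are absorbing, with $r(s_1,a)=a$ and $r(s_2,a)=2/3$. For $x=\mu(0|s_0)$ and $y=\mu(0|s_1)$,
\[
C=-\tfrac13\log(xy^2),\qquad J=\tfrac49(1-x)+\tfrac23x(1-y).
\]
On the curve $xy^2=t$ we have $J=\frac49+\frac29x-\frac23\sqrt{tx}$, which is convex in $x\in[t,1]$. Hence
\begin{equation}\label{eq:toy}
P^\star=\max\big\{\tfrac49(1-e^{-3\kappa}),\ \tfrac23(1-e^{-3\kappa/2})\big\}.
\end{equation}
At $\kappa=\frac13\log4$ the slope of this function jumps up from $1/3$ to $1/2$. No concave majorant touches it there, so $D^\star>P^\star$.

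In a general MDP we therefore draw one of two trained policies at the start of each episode, a classical device for one constraint \citep{beutler}. This mixture will compete with $D^\star$, and hence with $P^\star$. From now on, Assumption~\ref{as:fixed} is used only where it is named.

\subsection{Parametrization Error of Diffusion-Based Constrained Policy Search}\label{sec:gap}

\begin{definition}
$\Theta$ has \emph{gap} $(\Delta_J,\Delta_C)$ if $0\le g(\lambda)-g_\Theta(\lambda)\le\Delta_J+\lambda\Delta_C$ for every $\lambda>0$.
\end{definition}

\begin{theorem}\label{thm:gap}
Consider any MDP and a parametrization with all $\mu_\theta\in\Pi$.
\begin{enumerate}
\item[(1)] Suppose that for each $\mu\in\Pi$ some $\theta$ has $\sup_s\int\mu\log(\mu/\lb)\,da\le\epsilon$. Then $\Theta$ has gap $(G\epsilon,\epsilon)$.
\item[(2)] Suppose that $\lb=\mu_\theta$, and that for each $\mu\in\Pi$ some $\theta$ has $\sup_s\int|\mu-\mu_\theta|\,da\le\epsilon$ and $\rho_b\pi_b\le B\rho^{\mu_\theta}\mu_\theta$. Then, for every $M\ge1$,
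\[
g(\lambda)-g_\Theta(\lambda)\le\frac\epsilon2\Big[G+(G+\lambda)(1+\log M)+\frac{\lambda B}{M}\Big].
\]
Taking $M=B$ gives gap $(G\epsilon',\epsilon')$ with $\epsilon'=\epsilon(1+\frac12\log B)$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $M=1$, the bound in (2) is already at most $(R+\lambda B)\epsilon/(1-\gamma)$, the expression in \eqref{eq:old}. To see why the logarithm matters, suppose that Assumption~\ref{as:fixed} holds and that one $B$ serves all approximants. Approximating a policy that avoids half of the behavior mass then forces $B\epsilon\ge1$. Thus $B\epsilon$ cannot tend to zero, whereas $\epsilon\log B$ can.
\end{remark}

A reverse chain with fixed variances has a bounded density, so it cannot approximate every policy, in KL or in $L^1$. The next theorem assumes only that the network approximates denoisers. In exchange it needs some regularity.

\begin{assumption}\label{as:reg}
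The set $\gA\subset\mathbb R^d$ is a convex body in the unit ball, $da$ is Lebesgue measure, and sampled actions are projected onto $\gA$. There is $L>0$ such that, for all $s,a,a'$ and $t>0$,
\[
|r(s,a)-r(s,a')|\le RL|a-a'|,\qquad
\mathrm{TV}\big(P(\cdot|s,a),P(\cdot|s,a')\big)\le L|a-a'|,
\]
and $\pi_b(\cdot|s)*\varphi_t\ge e^{-L^2t}\pi_b(\cdot|s)$ almost everywhere.
\end{assumption}

By the heat equation, the last condition holds if $\operatorname{tr}\nabla_a^2\pi_b\ge-2L^2\pi_b$ as distributions on $\mathbb R^d$. This covers, for example, any mixture of translates of a product of cosine bumps. The behavior policy may thus have many modes and vanish on most of $\gA$.

\begin{theorem}\label{thm:diff}
Let Assumption~\ref{as:reg} hold and let $T\ge\max\{5,L\}$. Use the schedule $\bar\alpha_i=1/(1+t_i-t_0)$, where $t_i=T^{-2+3i/T}$. For $\mu\in\Pi$, start the forward chain at $a^0\sim\mu(\cdot|s)*\varphi_{t_0}$. Suppose that for each $\mu$ some $\theta$ satisfies
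\[
\sup_s\sum_{i=1}^T\frac1{2\beta_i}\E\big|m_\theta(a^i,s,i)-\E[a^{i-1}|a^i]\big|^2\le\enet^2 .
\]
Then the diffusion parametrization has gap $(3G\epsilon_T,3\epsilon_T)$, where
\[
\epsilon_T=\enet^2+\frac{31d\log^2T+2L\sqrt d}{T}.
\]
\end{theorem}

\begin{remark}
The left side of the hypothesis is the usual step-weighted squared score error. Converting it to an $L^1$ error by Pinsker's inequality, as \eqref{eq:old} would require, gives a bound of order $\enet$. Theorem~\ref{thm:diff} gives $\enet^2$.
\end{remark}

\subsection{Primal-Dual Method}\label{sec:pd}

We keep the oracle model of \citet{he}. A \emph{policy update} at $\lambda>0$ returns some $\theta$ with $J(\mu_\theta)-\lambda C_\theta\ge g_\Theta(\lambda)-\delta$, together with its return and cost. A \emph{bracket} is a pair $\lambda_-<\lambda_+$ whose updates $(\mu_\pm,J_\pm,C_\pm)$ satisfy $C_->\kappa\ge C_+$. Algorithm~\ref{alg} shrinks a bracket until
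\begin{equation}\label{eq:test}
(\lambda_+-\lambda_-)\min\{C_--\kappa,\ \kappa-C_+\}\le\varepsilon .
\end{equation}

\begin{algorithm}[ht]
\caption{Bracketed primal-dual method for CPS}\label{alg}
\begin{algorithmic}[1]
\STATE Update the policy at $\lambda_-=\varepsilon/\kappa$. If $C_-\le\kappa$, return $\hat\lambda=\lambda_-$ and $\hat\mu=\mu_-$.
\STATE Update the policy at $\lambda_+=4R/\kappa$.
\STATE Until \eqref{eq:test} holds, update at the midpoint and replace one endpoint so as to keep a bracket.
\STATE Set $p=(\kappa-C_+)/(C_--C_+)$. In each episode, $\hat\mu$ follows $\mu_-$ with probability $p$ and $\mu_+$ otherwise.
\STATE Return $\hat\mu$ and the endpoint $\hat\lambda$ with the smaller value of $J_\pm+\lambda_\pm(\kappa-C_\pm)$.
\end{algorithmic}
\end{algorithm}

Under Assumption~\ref{as:fixed} the dual function has additional structure.

\begin{proposition}\label{prop:path}
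Under Assumption~\ref{as:fixed}, $g$ is differentiable, and $c=-g'$ satisfies $0\le c(\lambda)\le R/\lambda$. The map $u\mapsto c(e^u)$ is nonincreasing, $1$-Lipschitz and convex.
\end{proposition}

The \emph{secant variant} uses this in line 3. With $y_k$ the excess of the $k$th cost over $\kappa$, it takes the steps
\begin{equation}\label{eq:secant}
\log\lambda_{k+1}=\log\lambda_k+y_k/\sigma_k,\qquad \sigma_{k+1}=\sigma_k(1-y_{k+1}/y_k),\qquad\sigma_0=1 .
\end{equation}
A few bisection steps precede and follow them, as specified in Appendix~\ref{app:main}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Theta$ have gap $(\Delta_J,\Delta_C)$, with $\Delta_C\le\kappa/2$ and $\Delta_J+\delta\le R$. Let $0<\varepsilon\le R$.
\begin{enumerate}
\item[(1)] In any MDP, Algorithm~\ref{alg} makes $K\le2+\lceil\log_2(4R/\varepsilon)\rceil$ policy updates. Its output satisfies $C(\hat\mu)\le\kappa$ and
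\begin{equation}\label{eq:main}
D(\kappa-\Delta_C)-\Delta_J\le d_\Theta(\hat\lambda)\le J(\hat\mu)+\delta+\varepsilon\le D^\star+\delta+\varepsilon .
\end{equation}
In particular, $J(\hat\mu)\ge P^\star-\Delta_J-R\Delta_C/\kappa-\delta-\varepsilon$.
\item[(2)] Under Assumption~\ref{as:fixed}, $D^\star=P^\star$, and $\hat\mu$ may be replaced by the stationary policy $p\mu_-+(1-p)\mu_+$. If also $\varepsilon\ge\Delta_J+4R\Delta_C/\kappa+\delta$, the secant variant gives the same guarantees with
\[
K\le\Big(\frac12+o(1)\Big)\frac{N}{\log N},\qquad N=\log\frac{4R}{\varepsilon}.
\]
The $o(1)$ term depends only on $N$ and $\kappa$, and vanishes as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}
In the setting of Theorem~\ref{thm:diff}, suppose that $6\epsilon_T\le\kappa$ and $3G\epsilon_T+\delta\le R$. Algorithm~\ref{alg} returns a mixture of at most two $T$-step diffusion policies with $C(\hat\mu)\le\kappa$ and
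\[
J(\hat\mu)\ge P^\star-3R\Big(\frac1{1-\gamma}+\frac1\kappa\Big)\Big(\enet^2+\frac{31d\log^2T+2L\sqrt d}{T}\Big)-\delta-\varepsilon .
\]
\end{corollary}

\begin{remark}
If $\lambda'$ attains $D(\kappa-\Delta_C)$, then $D(\kappa-\Delta_C)\ge D^\star-\lambda'\Delta_C$. So $R/\kappa$ can be replaced by the multiplier of the slightly tightened problem, which plays the role of $\lambda^\star$ in \eqref{eq:old}.
\end{remark}

\section{Lower Bounds}

We first show that the coefficients in Theorem~\ref{thm:gap}(1) and the logarithm in Theorem~\ref{thm:gap}(2) are needed.

\begin{proposition}\label{prop:tight}
(1) For all $R,\gamma,\epsilon$, some instance satisfies the hypothesis of Theorem~\ref{thm:gap}(1) and has
\[
g(\lambda)-g_\Theta(\lambda)=\lambda\epsilon+R\frac{1-e^{-\epsilon}}{1-\gamma e^{-\epsilon}},
\]
which is $(1-o(1))(G+\lambda)\epsilon$ as $\epsilon\to0$.
(2) For every integer $n\ge2$ and every $B\ge n$, some instance satisfies the hypothesis of Theorem~\ref{thm:gap}(2) with $\epsilon=4/n$ and has $g(\lambda)-g_\Theta(\lambda)\ge\lambda\epsilon(\log B-1)/4$.
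\end{proposition}

Next, take $\Theta=\Pi$ with exact likelihoods and $\delta=0$. A \emph{dual method} chooses $K$ multipliers adaptively, possibly at random. It observes only the return and cost of a maximizer at each of them, and then outputs $\hat\lambda$. The dual update of \citet{he} and both versions of Algorithm~\ref{alg} are of this form.

\begin{theorem}\label{thm:lower}
Suppose that a dual method achieves $d_\Pi(\hat\lambda)\le D^\star+\varepsilon$ with probability at least $1/2$ on every instance in a class of finite MDPs with $R=1$. As $\varepsilon\to0$, the following hold.
\begin{enumerate}
\item[(1)] For any fixed $\kappa$ and $\gamma$, the class defined by Assumption~\ref{as:fixed} requires
\[
K\ge\Big(\frac12-o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.
\]
\item[(2)] For $\gamma=2/3$ and a suitable fixed $\kappa$, the class of all finite MDPs requires $K=\Omega(\log(1/\varepsilon))$.
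\end{enumerate}
\end{theorem}

\section{Related Work}

\textbf{Constrained Reinforcement Learning.} \citet{paternain} bound the parametrization gap of constrained MDPs linearly in the $L^1$ error, and \citet{he} carry that argument over to \eqref{eq:cps}. \citet{elenter} study the primal iterates of dual methods in constrained learning. Mixing two policies \citep{beutler} and bisecting on one multiplier \citep{ying} are standard, and we use them as such. Our Lemma~\ref{lem:em} is the return bound of \citet{ghosh}; see also \citet{vaswani}. The new step is to cancel its first-order term against that of the constraint.

\textbf{Diffusion Models and Forward KL.} \citet{khalafi} analyze dual training of diffusion models whose objective and constraints are all denoising losses. Their problem is convex in the denoiser, whereas the return of a sampled policy need not be concave in it. Our estimate of the ELBO gap follows the information-theoretic method of \citet{reeves}, with summation by parts as in \citet{aghapour}. The one-state maximizer used for Proposition~\ref{prop:path} is known \citep{honda,zhao}. \citet{zhao} obtain fast statistical rates for forward-KL-regularized bandits, where the error comes from estimating the reward.

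\textbf{Root Finding.} The product inequality behind \eqref{eq:secant} is a secant form of the argument of \citet{radzik} for Newton's method. Minimax bounds for roots of monotone concave functions are given in \citet{root}, and we claim no novelty for scalar root finding itself. What we add is the convexity that places CPS in that setting, the treatment of inexact policy updates, and hard instances that are MDPs. The nested intervals in those instances follow the usual pattern of oracle lower bounds \citep{ny}.

\section{Conclusion}

A primal-dual method solves CPS with diffusion policies up to an error quadratic in the denoiser error, with no assumption on state occupancies or density ratios. Its number of policy updates is optimal among dual methods. Like \eqref{eq:old}, our results concern population quantities and assume $\delta$-optimal policy updates. They use the ELBO weighting and a geometric schedule, so they do not cover the unweighted five-step loss in the experiments of \citet{he}. We do not claim that the dependence on $T$ is optimal.

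\section{Impact Statement}

This work is theoretical. The KL guarantee limits departure from the logged behavior on average, and it should not be read as a safety guarantee for individual actions.

\appendix
\section{Proofs}\label{app}

\subsection{Theorem~\ref{thm:gap}}

Given $\mu\in\Pi$ and a measurable extended-real function $f(s,a)$, write $\bar f(s)=\int\mu f\,da$ and $\|f\|=\sup_s\int\mu|f|\,da$. The Lagrangian need not be concave or have a maximizer, so we work with an almost stationary near-maximizer.

\begin{lemma}\label{lem:stat}
For all $\lambda,\zeta>0$ there is $\mu\in\Pi$ with $J(\mu)-\lambda C(\mu)\ge g(\lambda)-\zeta$ and the following property. Whenever $\|f\|<\infty$, we have $\E_b|f|<\infty$ and
\begin{equation}\label{eq:stat}
\big|\E_\mu[A^\mu f]+\lambda\E_b[f-\bar f]\big|\le2\zeta\|f\| .
\end{equation}
\end{lemma}

\begin{proof}
Give $\Pi$ the distance $\varrho(\mu,\nu)=\sup_s\int|\mu-\nu|\,da$, identifying policies at distance zero. This space is complete. Indeed, a sequence with summable consecutive distances converges, for each $s$, almost everywhere and in $L^1$, and its pointwise limit is jointly measurable. By \eqref{eq:pdl},
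\begin{equation}\label{eq:lip}
|J(\nu)-J(\mu)|\le G\varrho(\mu,\nu)/2 .
\end{equation}
Applied to indicator rewards, this also shows that $\rho^\nu$ is continuous in total variation. The cost $C$ is lower semicontinuous, by lower semicontinuity of KL and Fatou's lemma.

Thus $F=J-\lambda C$ is upper semicontinuous, bounded above, and finite at $\pi_b$. For such a function on a complete metric space, the variational principle of \citet{ekeland} gives $\mu$ with $F(\mu)\ge\sup F-\zeta$ and $F(\nu)\le F(\mu)+\zeta\varrho(\mu,\nu)$ for all $\nu$.

For bounded $f$ and small $|t|$, let $\nu_t=\mu(1+t(f-\bar f))$. This is a policy within distance $2|t|\|f\|$ of $\mu$. By \eqref{eq:pdl} and $\int\mu A^\mu\,da=0$,
\[
F(\nu_t)-F(\mu)=t\,\E_{s\sim\rho^{\nu_t}}\!\int\mu A^\mu f\,da+\lambda\E_b\log\big(1+t(f-\bar f)\big).
\]
Dividing by $t$ and letting $t\to0$ from both sides gives \eqref{eq:stat}. For general $f$, apply the bounded case to $\min\{|f|,n\}$. Monotone convergence gives $\lambda\E_b|f|\le(\lambda+G+2\zeta)\|f\|$. Truncation and dominated convergence then give \eqref{eq:stat}.
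\end{proof}

\begin{lemma}[cf.\ \citealp{ghosh}]\label{lem:em}
If $\mu,\nu\in\Pi$, $\|f\|<\infty$ and $\nu\ge\mu e^f$, then $J(\nu)\ge J(\mu)+\E_\mu[Q^\mu f]$.
\end{lemma}

\begin{proof}
Along a trajectory of $\mu$, put $S_t=\sum_{j\le t}f(s_j,a_j)$. Since $r\ge0$, the expected reward of $\nu$ at time $t$ is at least $\E[r_te^{S_t}]\ge\E[r_t(1+S_t)]$. Multiply by $(1-\gamma)\gamma^t$ and sum. The double sum converges absolutely because $\E|S_t|\le(t+1)\|f\|$. Summing first over $t\ge j$ gives $J(\mu)+(1-\gamma)\sum_j\gamma^j\E[f(s_j,a_j)Q^\mu(s_j,a_j)]$.
\end{proof}

Now take $\mu$ from Lemma~\ref{lem:stat}. Since $C(\mu)<\infty$, we have $\mu>0$ almost surely under $\rho_b\pi_b$. Suppose that $\nu\in\Pi$, $\nu\ge\mu e^f$ and $\bar f\ge-\epsilon$. Then $\int\mu f_+\le\int\mu e^f\le1$, so $\|f\|\le2+\epsilon$. The two lemmas give
\begin{align*}
J(\nu)+\lambda\E_bf&\ge J(\mu)+\big(\E_\mu[A^\mu f]+\lambda\E_b[f-\bar f]\big)+\E_\mu[V^\mu\bar f]+\lambda\E_b\bar f\\
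&\ge J(\mu)-2\zeta(2+\epsilon)-(G+\lambda)\epsilon .
\end{align*}
Therefore
\begin{equation}\label{eq:key}
J(\nu)-\lambda\big(C(\mu)-\E_bf\big)\ge g(\lambda)-(G+\lambda)\epsilon-(5+2\epsilon)\zeta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In both parts $g_\Theta\le g$, because $C_\theta\ge C(\mu_\theta)$. Let $\theta$ approximate the policy $\mu$ of Lemma~\ref{lem:stat}. The functions $f$ below are set to zero where $\mu=0$.

(1) Take $\nu=\mu_\theta$ and $f=\log(\lb/\mu)$ in \eqref{eq:key}. Then $C(\mu)-\E_bf=C_\theta$. Let $\zeta\to0$.

(2) Put $x=\mu_\theta/\mu$ and $f=\min\{\log_+(1/x),\log M\}$. For $x\in[1/M,1]$,
\[
\log(1/x)=x\log(1/x)+(1-x)\log(1/x)\le(1-x)(1+\log M).
\]
It follows that $0\le f\le(1+\log M)(1-x)_+$ for all $x$, so $\|f\|\le(1+\log M)\epsilon/2$. By \eqref{eq:stat}, $\lambda\E_bf\le(G+\lambda+2\zeta)\|f\|$. Moreover,
\[
C_\theta-C(\mu)-\E_bf\le\E_b\log_+\frac{\mu}{M\mu_\theta}
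\le B\,\E_{\mu_\theta}\Big(\frac{\mu}{M\mu_\theta}-1\Big)_+\le\frac{B\epsilon}{2M}.
\]
Add the loss $G\epsilon/2$ from \eqref{eq:lip} and let $\zeta\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:diff}}

\begin{proof}
Take $\mu$ from Lemma~\ref{lem:stat} and the corresponding $\theta$. Put $\tilde\mu=\mu*\varphi_{t_0}$ and $\tilde\pi=\pi_b*\varphi_{t_0}$.

\emph{Step 1: the ELBO gap.} We show that, for every $s$,
\begin{equation}\label{eq:elbo}
\int\tilde\mu\log(\tilde\mu/\lb)\le\epsilon:=\enet^2+31d\log^2T/T .
\end{equation}
The left side is $\KL(q(a^{0:T})\|p_\theta(a^{0:T}))$. By the chain rule, it is the divergence at step $T$ plus the expected divergences of the reverse kernels. By orthogonality of conditional expectation, replacing $m_\theta$ by the exact conditional means lowers it by at most $\enet^2$. So assume that the means are exact.

Let $h=T^{3/T}-1\le6\log T/T$ and $\tau_i=t_i-t_{i-1}=ht_{i-1}$. The variable $x_i=a^i/\sqrt{\bar\alpha_i}$ has law $\mu*\varphi_{t_i}$, and $x_i-x_{i-1}$ is independent Gaussian noise of variance $\tau_i$. In these coordinates the reverse kernel has variance $\alpha_i\tau_i$, and $1/\alpha_i-1\le h$.

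Let $\mathcal I(t)$ be the Fisher information of $\mu*\varphi_t$. It is nonincreasing and at most $d/t$. Tweedie's formula gives $\E|x_{i-1}-\E[x_{i-1}|x_i]|^2=d\tau_i-\tau_i^2\mathcal I(t_i)$. By de Bruijn's identity, the entropy of $\mu*\varphi_t$ has derivative $\mathcal I(t)/2$. Hence the entropy of $x_{i-1}$ given $x_i$ is $\frac d2\log(2\pi e\tau_i)-\frac12\int_{t_{i-1}}^{t_i}\mathcal I$. The $i$th divergence is therefore
\[
\frac d2\Big(\log\alpha_i+\frac1{\alpha_i}-1\Big)+\frac12\int_{t_{i-1}}^{t_i}\mathcal I-\frac{\tau_i\mathcal I(t_i)}{2\alpha_i}
\le\frac{dh^2}4+\frac{\tau_i}2\big(\mathcal I(t_{i-1})-\mathcal I(t_i)\big).
\]
Summation by parts, with $\tau_{i+1}-\tau_i=h^2t_{i-1}$, gives $\sum_i\tau_i(\mathcal I(t_{i-1})-\mathcal I(t_i))\le dh+dTh^2$.

Given the action $a\sim\mu$, the law of $a^T$ is $\gN(\sqrt{\bar\alpha_T}a,(1-y)I)$, where $y=\bar\alpha_T(1-t_0)\le\bar\alpha_T\le1/T$. By convexity, the divergence at step $T$ is at most $\bar\alpha_T/2+\frac d2(-y-\log(1-y))\le d/T$. The total is at most $d(1/T+h/2+3Th^2/4)$, which proves \eqref{eq:elbo}.

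\emph{Step 2: cancellation.} Draw $z\sim\mu_\theta(\cdot|s)$, and then draw $a$ from the posterior density $\mu(a|s)\varphi_{t_0}(z-a)/\tilde\mu(z|s)$. The law of $a$ is the policy
\[
\nu=\mu\cdot\big((\mu_\theta/\tilde\mu)*\varphi_{t_0}\big)\in\Pi .
\]
Let $\ell=\log(\lb/\tilde\mu)$ and $f=\ell*\varphi_{t_0}$. As before, $\int\tilde\mu|\ell|\le2+\epsilon$, so $f$ is defined $\mu$-almost everywhere. Equation~\eqref{eq:elbo} gives $\bar f\ge-\epsilon$, and Jensen's inequality gives $\nu\ge\mu e^f$. Lemma~\ref{lem:stat}, applied to $|\ell|*\varphi_{t_0}$, justifies Fubini's theorem in
\[
\tilde C_\theta:=\E_{s\sim\rho_b}\int\tilde\pi\log(\tilde\pi/\lb)
=\E_{s\sim\rho_b}\KL(\tilde\pi\|\tilde\mu)-\E_bf\le C(\mu)-\E_bf .
\]
The last step is data processing. So the right side of \eqref{eq:key} is a lower bound on $J(\nu)-\lambda\tilde C_\theta$.

By Assumption~\ref{as:reg}, every $Q$-function is Lipschitz in the action with constant $RL+\gamma GL=GL$. Let $\omega(z)=\E[\min\{1,L|a-z|\}\mid z]$ under the posterior above. Projection is nonexpansive, so \eqref{eq:pdl} gives $J(\nu)-J(\mu_\theta)\le G\sup_s\int\mu_\theta\omega$. Since $0\le\omega\le1$ and squared Hellinger distance is at most KL,
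\[
\int\mu_\theta\omega\le2\int\tilde\mu\,\omega+2\int\big(\sqrt{\mu_\theta}-\sqrt{\tilde\mu}\big)^2\le2L\sqrt{dt_0}+2\epsilon .
\]
Letting $\zeta\to0$, we obtain for every $\lambda>0$
\begin{equation}\label{eq:smooth}
\sup_\theta\{J(\mu_\theta)-\lambda\tilde C_\theta\}\ge g(\lambda)-(3G+\lambda)\epsilon-2GL\sqrt d/T .
\end{equation}

\emph{Step 3: the unsmoothed constraint.} Let $p=e^{-L^2/T^2}\ge1/e$. By assumption, $\tilde\pi=p\pi_b+(1-p)\pi'$ for a density $\pi'$. Hence
\[
\int\tilde\pi\log\frac{\tilde\pi}{\lb}\ge p\int\pi_b\log\frac{p\pi_b}{\lb}+(1-p)\int\pi'\log\frac{(1-p)\pi'}{\lb}.
\]
We have $\int\pi'\log(\pi'/\lb)\ge0$, and the binary entropy of $p$ is at most $2\sqrt{1-p}\le2L/T$. Thus $C_\theta\le(\tilde C_\theta+2L/T)/p$. Also, $J-\lambda C=p(J-\lambda C/p)+(1-p)J$ and $g\ge0$ imply $g(\lambda/p)\ge g(\lambda)-(1-p)R$. Applying \eqref{eq:smooth} at $\lambda/p$ gives
\[
g(\lambda)-g_\Theta(\lambda)\le3G\epsilon+\frac{2GL\sqrt d+RL}{T}+e\lambda\Big(\epsilon+\frac{2L}T\Big)\le3(G+\lambda)\epsilon_T .
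\]

It remains to check $g_\Theta\le g$. Replace each sample outside $\gA$ by a uniform point of $\gA$ within distance $\zeta$ of its projection. The resulting policy lies in $\Pi$, has cost at most $C_\theta$, and has return within $GL\zeta$ of $J(\mu_\theta)$. Let $\zeta\to0$. The projected policy itself also has cost at most $C_\theta$, by data processing.
\end{proof}

\subsection{Proposition~\ref{prop:path}}

\begin{proof}
Under Assumption~\ref{as:fixed} the Lagrangian separates over states. Fix $s$, and let $\bar r$ be the essential supremum of $r(s,\cdot)$ under $da$. For $v>\bar r$ put $M_k(v)=\int\pi_b(v-r)^{-k}da$, and let $\lambda_0=1/M_1(\bar r+)\ge0$. Define $v=v(\lambda)$ by $\lambda M_1(v)=1$ if $\lambda>\lambda_0$, and by $v=\bar r$ otherwise. Set
\[
c_s(\lambda)=\int\pi_b\log\frac{v-r}{\lambda}\,da .
\]
Jensen's inequality gives $c_s\ge0$. For any density $\mu$, put $x=\mu/\pi_b$ and maximize over $x$ pointwise:
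\[
\int\mu r-\lambda\KL(\pi_b\|\mu)\le v+\int\pi_b\big[\lambda\log x-x(v-r)\big]\le v-\lambda-\lambda c_s(\lambda).
\]
Conversely, take the density $\lambda\pi_b/(v-r)$. Its mass is below one only if $v=\bar r$. In that case put the remaining mass on $\{r\ge\bar r-\zeta\}$, in proportion to a fixed positive integrable function. The resulting policy is measurable in $s$, has reward at least $v-\lambda-\zeta$, and has cost at most $c_s(\lambda)$.

Let $c=\E_{s\sim\rho_b}c_s$. Letting $\zeta\to0$ shows that $g(\lambda')\ge\E[v(\lambda)-\lambda]-\lambda'c(\lambda)$ for all $\lambda'$, with equality at $\lambda'=\lambda$. So $-c(\lambda)$ is a subgradient of the convex function $g$. Since $v-\lambda\le R$ and the optimal value at each state is nonnegative, $c_s\le R/\lambda$.

For $\lambda>\lambda_0$ we have $d\log\lambda/dv=M_2/M_1$. Cauchy--Schwarz then gives
\[
\frac{dc_s}{d\log\lambda}=\frac{M_1^2}{M_2}-1\in[-1,0],\qquad
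\frac d{dv}\frac{M_1^2}{M_2}=\frac{2M_1(M_1M_3-M_2^2)}{M_2^2}\ge0 .
\]
For $\lambda<\lambda_0$ the slope is $-1$, and $c_s$ is continuous at $\lambda_0$ by monotone convergence. Hence $c_s$ is convex in $\log\lambda$, with slopes in $[-1,0]$. The same holds for $c$. As $c$ is continuous, $g'=-c$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of part (1)]
Since $g\ge0$, every update satisfies $C_\theta\le\Delta_C+(R+\Delta_J+\delta)/\lambda$. At $\lambda=4R/\kappa$ this is at most $\kappa$, so line 2 creates a bracket. Test \eqref{eq:test} holds once the width is at most $\varepsilon/\kappa$. This gives the bound on $K$.

For every $\lambda$ we have $d_\Theta(\lambda)\ge g(\lambda)+\lambda(\kappa-\Delta_C)-\Delta_J$, which proves the first inequality in \eqref{eq:main}. Put $w=p(C_--\kappa)=(1-p)(\kappa-C_+)$. The $p$-weighted average of the two Lagrangian values in line 5 is
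\[
J(\hat\mu)+(\lambda_+-\lambda_-)w\le J(\hat\mu)+\varepsilon ,
\]
by \eqref{eq:test}. The smaller of the two is at least $d_\Theta(\hat\lambda)-\delta$, which proves the second inequality. If the algorithm stops in line 1, use $\lambda_-(\kappa-C_-)\le\varepsilon$ instead and take $p=1$. Averaging $J_\pm-\lambda C_\pm\le g(\lambda)$ gives $J(\hat\mu)\le g(\lambda)+\lambda\kappa$ for all $\lambda$, which is the third inequality. The last claim follows from concavity: $D(\kappa-\Delta_C)\ge(1-\Delta_C/\kappa)D^\star\ge P^\star-R\Delta_C/\kappa$.

For feasibility, let $\mathbb P_\mu^t$ be the law of $(s_0,a_0,\dots,s_t,a_t)$. By the chain rule, every policy satisfies
\[
C(\mu)=(1-\gamma)^2\sum_t\gamma^t\KL(\mathbb P^t_{\pi_b}\|\mathbb P^t_\mu).
\]
This is convex in the trajectory law. Hence $C(\hat\mu)\le pC_-+(1-p)C_+\le\kappa$.
\end{proof}

\begin{proof}[Proof of part (2)]
Now $J$ is affine in the stationary policy and $C$ is convex. So the stationary mixture is feasible and has the same return. Taking $\Theta=\Pi$ and $\delta,\varepsilon\to0$ in part (1) gives $D^\star=P^\star$, which recovers Theorem 3.7 of \citet{he}.

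The proof of part (1) applies to any bracket that passes \eqref{eq:test}. We find one in three stages. Write $u=\log\lambda$, $f(u)=c(e^u)-\kappa$, $\kappa_1=\min\{\kappa,1\}$ and $\sigma=\kappa_1/(2N)$. We call $C_\theta-\kappa$ the \emph{answer} at $u$. All bisections below are in $u$.

\emph{Accuracy of the answers.} For $\lambda\le4R/\kappa$, the condition on $\varepsilon$ gives $J(\mu_\theta)-\lambda C_\theta\ge g(\lambda)-\varepsilon$. For $z>-1$, the inequality $g_\Theta\le g$ and Proposition~\ref{prop:path} then give
\[
-\varepsilon-\lambda zC_\theta\le g(\lambda+\lambda z)-g(\lambda)\le-\lambda zc(\lambda)+\int_\lambda^{\lambda+\lambda z}\log\frac t\lambda\,dt\le-\lambda zc(\lambda)+\lambda z^2 .
\]
If $\varepsilon<\lambda$, the choices $z=\pm\sqrt{\varepsilon/\lambda}$ yield
\begin{equation}\label{eq:noise}
|C_\theta-c(\lambda)|\le2\sqrt{\varepsilon/\lambda}.
\end{equation}

\emph{Stage 1.} The initial bracket has length $N$. Bisect it to a bracket $[l,l']$ of length at most $\kappa_1/8$, using $O_\kappa(\log N)$ updates. Put $\xi=2\sqrt{\varepsilon e^{-l}}$. If $\xi>\kappa_1/8$, then $e^l=O_\kappa(\varepsilon)$, and $O_\kappa(1)$ further bisections give \eqref{eq:test}.

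Otherwise, by \eqref{eq:noise}, answers on $[l,l']$ are within $\xi$ of $f$. Thus $f\ge-\xi-(l'-l)\ge-\kappa/4$ on this interval, while $f(\log(4R/\kappa))\le-3\kappa/4$. By convexity, every chord of $f$ in $[l,l']$ has slope in $[-1,-\sigma]$. From now on, queries are clipped to $[l,l']$, and the stored answers are reused at its endpoints.

\emph{Stage 2.} Start at $u_0=l$, where $0<y_0\le l'-l+2\xi\le1$. Apply \eqref{eq:secant} until $y_k\le\tau:=4\xi/\sigma$.

We claim that $\sigma_k$ decreases and stays in $[\sigma/2,1]$ before the last index. Suppose that $\sigma_k\in[\sigma/2,1]$ and $y_k,y_{k+1}>\tau$. The step was not clipped, since the answer at $l'$ is nonpositive. So $u_{k+1}-u_k=y_k/\sigma_k\ge\tau$, and
\[
\sigma_k>\sigma_{k+1}=\frac{y_k-y_{k+1}}{u_{k+1}-u_k}\ge\sigma-\frac{2\xi}\tau=\frac\sigma2 .
\]
This proves the claim. If $y_0,\dots,y_n>\tau$, the arithmetic-geometric mean inequality gives
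\[
\xi<y_n\le\prod_{k<n}\Big(1-\frac{\sigma_{k+1}}{\sigma_k}\Big)\le\prod_{k<n}\log\frac{\sigma_k}{\sigma_{k+1}}\le\Big(\frac{\log(2/\sigma)}n\Big)^n .
\]
Here $\xi\ge2\sqrt\kappa\,e^{-N/2}$ and $\log(2/\sigma)=O_\kappa(\log N)$. Hence the stage ends within $(\frac12+o(1))N/\log N$ updates.

At the last index $k$ we have $f(u_k)\le\tau+\xi\le5\xi/\sigma$. If $k\le1$, the Lipschitz bound gives $f(u_k)\ge-\xi$. If $k\ge2$, write $u_k-u_{k-1}=q(u_{k-1}-u_{k-2})$. Allowing for clipping,
\[
0\le q\le\frac{y_{k-1}}{y_{k-2}-y_{k-1}}=\frac{\sigma_{k-2}}{\sigma_{k-1}}-1\le\frac2\sigma-1 .
\]
Convexity gives $f(u_k)\ge(1+q)f(u_{k-1})-qf(u_{k-2})\ge-(1+2q)\xi$. In all cases $|f(u_k)|\le5\xi/\sigma$.

\emph{Stage 3.} Query $u_k\pm7\xi/\sigma^2$. At an unclipped point, the slope bound gives $|f|\ge2\xi/\sigma>\xi$ with the required sign. At a clipped point the stored answer has that sign. So the two points form a bracket. Bisect it to length at most $\xi/8$, using $O_\kappa(\log N)$ updates. Its two answers then differ by at most $\xi/8+2\xi$. The left side of \eqref{eq:test} is at most
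\[
e^{l+1/8}\cdot\frac\xi8\cdot\frac{17\xi}{16}=\frac{17e^{1/8}}{32}\,\varepsilon<\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:tight}}

\begin{proof}
Both examples have $\lb=\mu_\theta$.

(1) In the initial state, action $0$ pays $R$ and stays there. Action $1$ pays nothing and leads to an absorbing state with zero reward. The behavior policy plays $0$, so $g=R$. Let $\Theta$ consist of the policies $e^{-\epsilon}\mu+(1-e^{-\epsilon})\mathbf 1\{a=1\}$ for $\mu\in\Pi$. Each has $\log(\mu/\mu_\theta)\le\epsilon$. The best one plays $0$ with probability $y=e^{-\epsilon}$. It has cost $\epsilon$ and return $(1-\gamma)Ry/(1-\gamma y)$.

(2) Take one state, $n$ actions, uniform $\pi_b$ and $r=0$, so $g=0$. Let $\Theta$ consist of the policies whose smallest probability is $1/(nB)$. Given $\mu$, move its smallest probability to another action, and then mix in $\pi_b$ with weight $1/B$. The result lies in $\Theta$, within distance $2/n+2/B\le4/n$ of $\mu$. With $x_a=n\mu_\theta(a)$, every member of $\Theta$ has cost $\frac1n\sum_a(x_a-1-\log x_a)\ge(\log B-1)/n$.
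\end{proof}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}
Both parts hide a uniformly random word $(j_1,\dots,j_n)\in\{1,\dots,m\}^n$ in a finitely supported law $F$ on $(-\infty,0]$. Asymptotic statements are as $n\to\infty$, uniformly in the level $k$ and the word.

\emph{Nested windows.} Given $u_0$ and widths $w_0,\dots,w_n$, put
\[
u_{k+1}=u_k+11j_{k+1}w_{k+1},\qquad I_k=[u_k-5w_k,\ u_k+5w_k].
\]
For the widths chosen below, the $m$ possible windows $I_{k+1}$ are disjoint subsets of $I_k$. Level $k$ of $F$ consists of atoms of mass $\eta_k$ at points $u_k+z_i\in I_k$, which depend only on $j_1,\dots,j_{k+1}$.

Let $\psi(z)=e^z-1-z$. We require levels $k,\dots,n$ together to have mass $M_k$, mean $u_k$, and integral $\Psi_k$ of $\psi(s-u_k)$, where $M_k$ and $\Psi_k$ do not depend on the word. Set $w_{n+1}=M_{n+1}=\Psi_{n+1}=0$ and $u_{n+1}=u_n$. With $x=u_{k+1}-u_k$, the requirement holds if at each level
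\begin{equation}\label{eq:mom}
\eta_k\sum_iz_i=-M_{k+1}x,\qquad
\eta_k\sum_i\psi(z_i)=\Psi_k-M_{k+1}\psi(x)-e^x\Psi_{k+1}.
\end{equation}
The integrals of $1$, $s$ and $e^s$ over levels $k,\dots,n$ then depend only on $j_1,\dots,j_k$.

In our instances each query determines a point $u$ with the following property. The observed return and cost are $F$-integrals of functions that lie in $\operatorname{span}\{1,s,e^s\}$ on every subinterval of $I_0$ avoiding $u$. If $u\notin I_k$, the observation therefore depends only on $j_1,\dots,j_k$.

After each query, reveal further letters until the current window misses $u$ or the word ends. The revealed letters determine all observations, and the others remain uniform. A query reveals more than $t\ge1$ new letters with conditional probability at most $m^{-t}$. So the expected number of letters beyond the first is at most $1/(m-1)$ per query. Count the output as one more query. If it lies in $I_n$, all letters are revealed. By Markov's inequality, this has probability at least $1/2$ only if
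\begin{equation}\label{eq:count}
K+1\ge n\,\frac{m-1}{m+1}.
\end{equation}

\emph{Part (1).} Draw all states independently from $F$, so Assumption~\ref{as:fixed} holds. The actions are $0$ and $1$, the behavior policy plays $0$, and $r(s,a)=ae^s$. At $\lambda=e^u$ the maximizer has $\mu(0|s)=\min\{1,e^{u-s}\}$. Hence
\[
J=\int(e^s-e^u)_+\,dF,\qquad C=\int(s-u)_+\,dF,
\]
which have the required form. Give $F$ an extra atom of mass $1/2$ at $0$, and three atoms per level. Choose
\[
\eta_k=\eta=\frac1{6n+6},\quad m=\lceil\log n\rceil,\quad w_k=\Big(\frac\eta{m^2}\Big)^{k+1},\quad\Psi_k=13\eta w_k^2,\quad u_0=-2\kappa+8\eta w_0 .
\]
For large $n$ we have $I_0\subset(-\infty,0)$, and $x/\eta\le11w_k/m=o(w_k)$. Set
\[
z_1=4(w_k-w_{k+1})+\big(\tfrac12+(k+1)\eta\big)x/\eta=(4+o(1))w_k,\qquad z_{2,3}=\bar z\pm y .
\]
The first equation in \eqref{eq:mom} fixes $\bar z=-(2+o(1))w_k$. For $y\in[0,2w_k]$, the second reads $(12+o(1))w_k^2+y^2=(13+o(1))w_k^2$. By continuity it has a solution $y=(1+o(1))w_k$. So the first atom lies to the right of all deeper windows, and the other two lie to the left of $u_k$.

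Let $\Gamma_k(u)$ be the integral of $s-u$ over the atom at $0$ and the first atoms of levels $0,\dots,k-1$. We have $\Gamma_0(u_0)=\kappa-4\eta w_0$, and
\[
\Gamma_{k+1}(u_{k+1})=\Gamma_k(u_k)-(\tfrac12+k\eta)x+\eta(z_1-x)=\Gamma_k(u_k)+4\eta(w_k-w_{k+1}).
\]
Thus $c(e^{u_n})=\Gamma_{n+1}(u_n)=\kappa$, so $e^{u_n}$ minimizes $d_\Pi$. The atom at $0$ gives $|c(e^u)-\kappa|\ge|u-u_n|/2$ on $I_n$. Since $d_\Pi$ is convex with derivative $\kappa-c$, there is $b_\kappa>0$ such that $d_\Pi(e^u)-D^\star\ge b_\kappa w_n^2$ for all $u\notin I_n$.

Take the largest $n$ with $b_\kappa w_n^2>\varepsilon$. Since $\log(1/w_n)=(1+o(1))n\log n$, we get $n=(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Now apply \eqref{eq:count}.

\emph{Part (2).} By \eqref{eq:toy}, the Lagrangian of the MDP in Section~\ref{sec:toy} is maximized by one of two policies, with returns and costs
\[
(J_1,C_1)=\Big(\big(\tfrac49-\tfrac\lambda3\big)_+,\ \tfrac13\log_+\tfrac4{3\lambda}\Big),\qquad
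(J_2,C_2)=\Big(\tfrac23(1-\lambda)_+,\ \tfrac23\log_+\tfrac1\lambda\Big).
\]
The second Lagrangian value minus the first tends to $2/9$ as $\lambda\to0$ and vanishes for $\lambda\ge4/3$. Its derivative $C_1-C_2$ is negative on $(0,3/4)$ and positive on $(3/4,4/3)$. So there is $\lambda_\circ\in(0,3/4)$ such that the second policy is optimal below $\lambda_\circ$ and the first is optimal from $\lambda_\circ$ on. Define $\kappa>0$ and $\Gamma>0$ by $C_2(\lambda_\circ)=\kappa+\Gamma$ and $C_1(\lambda_\circ)=\kappa-\Gamma$.

Take disjoint copies of this MDP. Start in copy $s\sim F$, whose rewards are multiplied by $e^s$. In that copy the maximizer is the one for the multiplier $\lambda e^{-s}$. Its return and cost lie in $\operatorname{span}\{1,s,e^s\}$ on each interval cut out by the points $s=\log(\lambda/\lambda_\circ)$ and $s=\log(3\lambda/4)$. When $I_0$ is short, it contains at most one of these points. Let $u$ be that point, or any point outside $I_0$ if there is none. The observations then have the required form.

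Use two atoms per level, with
\[
m=3,\quad u_0=-1,\quad w_k=3^{-n}10^{-3k},\quad\eta_k=2^{-k-2}\ (k<n),\quad\eta_n=2^{-n-1},\quad\Psi_k=\eta_kw_k^2 .
\]
Then $M_k=2^{-k}$ for $k\le n$, and $0\le x\le0.033w_k$. The first equation in \eqref{eq:mom} holds for $z_{1,2}=-x\pm y$. After division by $\eta_k$, the second has left side $(1+o(1))(x^2+y^2)$ and right side in $[0.99w_k^2,w_k^2]$. So it has a solution $y\in[w_k/2,2w_k]$, and each level has one atom on either side of all deeper windows.

Let $\lambda=\lambda_\circ e^u$ with $u\in I_n$. Copy $s$ has cost $\kappa+\Gamma+O(w_0)$ if $s>u$, and $\kappa-\Gamma+O(w_0)$ otherwise. If $u<u_n-2w_n$, the mass above $u$ is $1/2+\eta_n$. The total cost then exceeds $\kappa$ by $2\Gamma\eta_n+O(3^{-n})\ge\Gamma\eta_n$. Symmetrically, it is at most $\kappa-\Gamma\eta_n$ if $u>u_n+2w_n$. Since $\kappa-C$ is a subgradient of the convex function $d_\Pi$,
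\[
d_\Pi(\lambda_\circ e^u)-D^\star=\Omega(\eta_nw_n)\qquad\text{for all }u\notin I_n .
\]
As $\log(1/(\eta_nw_n))=O(n)$, this exceeds $\varepsilon$ for some $n=\Omega(\log(1/\varepsilon))$. Equation~\eqref{eq:count} completes the proof.
\end{proof}

\end{document}
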